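# The Dimension Range of Gumbel Calibration for Likelihood-Ratio Rank Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Feng (2026) detect changes in high-dimensional distributions by maximizing a likelihood-ratio rank statistic over $p$ coordinates and over the splits of $n$ observations. They prove a Gumbel null limit when $p$ is polynomial in $n$. We determine how far this limit extends under their weakly dependent Gaussian copula model with fixed trimming. If $p$ is superpolynomial and $(\log p)/n\to c<\log 2$, the maximum, centered at a distribution-free quantile, has a Gumbel limit for $c=0$ and for all but countably many $c>0$. It is then also asymptotically independent of the sum scan. The constant $\log 2$ is optimal: no continuous limit exists when $p$ is at least of order $2^n/\sqrt n$. The analytic scale of Zhao and Feng remains correct when $\log p=o(n)$, but their analytic center need not. For every sufficiently small trimming fraction, we exhibit subexponential dimensions in which the analytic test has null rejection probability tending to one.

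## 1 Introduction

A rank scan compares the observations before and after each candidate split and rejects homogeneity when the largest discrepancy is too big (Pettitt, 1979; Csörgő and Horváth, 1997). To detect changes in a few of many coordinates, one also maximizes over the coordinates and calibrates by an extreme-value law (Jirak, 2015; Wang and Feng, 2023). This requires relative accuracy for tail probabilities of order $1/p$, so the admissible dimension is a basic feature of any such result.

For rank statistics, that accuracy usually comes from moderate deviation theory. Han, Chen and Liu (2017) obtain Gumbel limits for linear rank statistics and nondegenerate rank $U$-statistics when $\log p=o(n^{1/3})$. Drton, Han and Shi (2020) treat degenerate kernels with an exponent of at most $1/3$. A recent preprint (arXiv:2612.09435) calibrates dependent Wilcoxon statistics when $\log p=o(n^{1/5})$. Cai and Jiang (2012) reach exponential and larger dimensions for Pearson correlations of spherical data, where an exact density is available. For rank statistics at that depth, classical large deviation theory gives the logarithm of the tail probability (Hoadley, 1967; Woodworth, 1970; Nikitin, 1995), which does not determine a limit law.

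The closest earlier work is Zhao and Feng (2026), henceforth ZF. They scan the two-sample statistic of Zhang (2006) and aggregate it by a sum (SUM) and a maximum (MAX). When $\log p\asymp\log n$, they prove a Gumbel limit for MAX with analytic normalizing constants, and its asymptotic independence from SUM. Their scale involves the best constant $b_\eta$ in a Hardy inequality for Bernoulli entropy. Their proof uses a Gaussian coupling with polynomially small failure probability, and they make no Gumbel claim for larger $p$.

This paper makes three contributions, all under the null model of ZF.

(i) We prove a Gumbel limit for superpolynomial $p$ with $(\log p)/n\to c<\log2$, for $c=0$ and for all but countably many other $c$. The center is a one-coordinate null quantile. The scale is that of ZF when $c=0$, and otherwise is given by a Lagrange multiplier in a variational problem. SUM–MAX independence and Cauchy calibration hold in the same range.

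(ii) We show that $\log 2$ cannot be increased, for this statistic or for any other scan of two-sample rank statistics.

(iii) For small trimming fractions, we construct rank profiles on the unit interval that exceed the half-line Hardy bound. They force the analytic MAX test to reject a true null with probability tending to one when $n/\log n\ll\log p\le c_0n$, for a constant $c_0>0$.

The proof of (i) uses no Gaussian approximation. Logarithmic estimates show that an extreme rank vector nearly solves an Euler–Lagrange equation. We then count exchanges of ranks that shift the scan by a prescribed amount, and this gives ratios of tail probabilities directly. Obtaining ratios by counting local modifications is an idea of combinatorics; see Kesten (1963) and the switchings of McKay and Wormald (1990).

Section 2 states the limit theorems, Section 3 the two obstructions, and Section 4 the remaining questions. Proofs are in Appendices A–E.

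**Notation.** Write $N=\log n$, $L=\log p$ and $c_n=L/n$. Let $h(x)=-x\log x-(1-x)\log(1-x)$ and
$$h_t(x)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}.$$
The inverse of $\operatorname{logit}$ is $\operatorname{expit}$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. Constants $C$ may depend on $\eta$ and $c$ unless stated otherwise.

## 2 Standardized scans and their null distributions

### 2.1 Model and statistics

The observations $X_1,\dots,X_n\in\mathbb R^p$ are iid with continuous margins. Fix $\eta\in(0,1/2)$ and let $\mathcal K_n=\{\lceil n\eta\rceil,\dots,n-\lceil n\eta\rceil\}$. In one coordinate, let $\sigma(i)$ be the time index of the $i$th smallest value, so that $\sigma$ is a uniform permutation. At split $k$, rank $i$ has the *label* $B_{ki}=\mathbf 1\{\sigma(i)\le k\}$. With $t=k/n$ and $C_{k\ell}=\sum_{i\le\ell}B_{ki}$, put
$$T_k=\sum_{\ell=1}^{n-1}\frac{n\left\{\ell\, h_t\!\left(\frac{C_{k\ell}}{\ell}\right)+(n-\ell)\,h_t\!\left(\frac{k-C_{k\ell}}{n-\ell}\right)\right\}}{(\ell-1/2)(n-\ell+1/2)}.\tag{2.1}$$
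This is a decreasing affine function of Zhang's statistic. Let $D_j(k)$ be $(T_k-\mathbb ET_k)/\sqrt{\operatorname{Var}T_k}$ computed in coordinate $j$. The scans of ZF are
$$\mathcal M_j=\max_{k\in\mathcal K_n}D_j(k),\qquad S_{\max}=\max_{j\le p}\mathcal M_j,\qquad S_{\rm sum}=\max_{k\in\mathcal K_n}p^{-1/2}\sum_{j\le p}D_j(k).$$

**Assumption 2.1** (null model of ZF). The normal-score transforms of the rows are iid $N_p(0,\mathbf R)$, where $\mathbf R=(\rho_{jl})$ satisfies the following.

1. $\max_{j\ne l}|\rho_{jl}|\le\rho_\star$ for a fixed $\rho_\star<1$.
2. The quantity $\mathfrak r_p=\max_j\sum_{l\ne j}|\rho_{jl}|$ is $o(\log n)$ and $o(p^{1/4})$.
3. There are symmetric neighborhoods $\mathcal B_j\ni j$, of size at most $D_p=p^{o(1)}$, with $\delta_p=\max_j\sum_{l\notin\mathcal B_j}|\rho_{jl}|=o(1/\log p)$.

Write $HF(s)=s^{-1}\int_0^sF$. The constant $b_\eta\in(0,1/4]$ is the largest one for which
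$$b_\eta\int_0^\infty h_t(HF)\le\int_0^\infty h_t(F)\tag{2.2}$$
holds for all $t\in[\eta,1-\eta]$ and all measurable $F:(0,\infty)\to[0,1]$.

We use three results of ZF, none of which bounds $p$ in terms of $n$.

**(Z1)** (Proposition B.2.) Uniformly in $k\in\mathcal K_n$, $\mathbb ET_k=N+O(1)$ and $\operatorname{Var}T_k=2N+O(1)$.

**(Z2)** (Proposition C.6.) Under Assumption 2.1, let $E_j$ be identically defined events of the latent Gaussian columns, with $p\,\mathbb P(E_1)\to\lambda\in(0,\infty)$. Then $\sum_j\mathbf 1(E_j)$ converges in law to Poisson$(\lambda)$. Call a tuple *separated* if none of its indices is in the neighborhood of another. For fixed $m$, the sum of $\mathbb P(E_{j_1}\cap\dots\cap E_{j_m})$ over separated ordered tuples tends to $\lambda^m$. The sum over the other tuples of distinct indices tends to zero.

**(Z3)** (Theorem 2.2.) Under Assumption 2.1, as $n,p\to\infty$, $S_{\rm sum}$ converges in law to a variable with a continuous distribution function $F_\eta$.

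Gaussian columns are nonatomic, so (Z2) can be applied to subevents. Hence, for $\lambda\in(0,\infty]$,
$$\liminf p\,\mathbb P(E_1)\ge\lambda\quad\Longrightarrow\quad\liminf\mathbb P\Big(\bigcup_jE_j\Big)\ge1-e^{-\lambda}.\tag{2.3}$$

### 2.2 A variational problem

A *profile* is a measurable $f:[0,1]\to[0,1]$ with mean $t\in[\eta,1-\eta]$. It describes the frequency of the label one along the ranks. Define
$$v(u)=u(1-u),\quad A(u)=\int_0^u(f-t),\quad r=t+\frac Au,\quad\tilde r=t-\frac A{1-u},\quad z=r-\tilde r=\frac Av.$$
Thus $r$ and $\tilde r$ are the means of $f$ to the left and right of $u$. Where both lie in $(0,1)$, put $a=\operatorname{logit}r-\operatorname{logit}\tilde r$. Let
$$\Gamma=\frac{h_t(r)}{1-u}+\frac{h_t(\tilde r)}u,\qquad I(f)=\int_0^1h_t(f),\qquad J(f)=\int_0^1\Gamma,$$
$$Y(c)=\sup\{J(f):I(f)\le c\}.$$
For the densities $f/t$ and $(1-f)/(1-t)$, $J$ is the weighted Jensen gap of ZF and $I$ is the Jensen–Shannon divergence with weight $t$.

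**Proposition 2.2.**

(a) The function $Y$ is continuous, $Y(c)/c\to1/b_\eta$ as $c\downarrow0$, and $Y(c)=\pi^2/12+\log^22$ for $c\ge\log2$.

(b) Let $0<c<\log2$. The supremum is attained. Every maximizer has $I(f)=c$ and, for a unique $\theta\in(0,\infty)$, satisfies
$$(\operatorname{logit}f)'=-\theta\,a/v\quad\text{on }\{0<r,\tilde r<1\}.\tag{2.4}$$

(c) The set $\Theta(c)$ of these multipliers is compact in $(0,\infty)$. It is a single point for all but countably many $c$, and equals $\{1/Y'(c)\}$ wherever $Y'(c)$ exists.

We set $\Theta(0)=\{b_\eta\}$.

### 2.3 Asymptotic null distributions

We work in the regime
$$\frac{\log p}{\log n}\to\infty,\qquad\frac{\log p}n\to c\in[0,\log2).\tag{2.5}$$
Let $\mathfrak q_{n,p}=\min\{w:\mathbb P(\mathcal M_1>w)\le1/p\}$. This quantile depends only on $n$, $p$ and $\eta$.

**Theorem 2.3** (Gumbel limit). Suppose that Assumption 2.1 and (2.5) hold. Then $\mathfrak q_{n,p}\sim nY(c_n)/\sqrt{2N}$. For each $x$, every limit point of
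$$\mathbb P\{\sqrt{2N}\,(S_{\max}-\mathfrak q_{n,p})\le x\}$$
lies between the minimum and the maximum of $\exp(-e^{-\theta x})$ over $\theta\in\Theta(c)$. In particular, if $\Theta(c)=\{\theta\}$, then
$$G_{n,p}:=\theta\sqrt{2N}\,(S_{\max}-\mathfrak q_{n,p})$$
converges in law to the standard Gumbel distribution. This holds with $\theta=b_\eta$ when $c=0$, and it holds for all but countably many $c\in(0,\log2)$.

The analytic scale of ZF satisfies $\mathfrak a_{n,p}\sim1/(b_\eta\sqrt{2N})$ when $L/N\to\infty$. It is therefore correct throughout the superpolynomial range $\log p=o(n)$. Even at an exceptional $c$, the fluctuations have exact order $N^{-1/2}$.

**Theorem 2.4** (Joint limit and Cauchy calibration). Suppose that Assumption 2.1 and (2.5) hold and that $\Theta(c)$ is a single point. Then $S_{\rm sum}$ and $G_{n,p}$ are asymptotically independent. Consequently, the Cauchy combination with fixed weights of the $p$-values $1-F_\eta(S_{\rm sum})$ and $1-\exp(-e^{-G_{n,p}})$ has asymptotically exact level.

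The center has no closed form here, but it can be estimated without simulating $p$ coordinates. For fixed $k$, $T_k$ is an additive functional of the Markov chain $(C_{k\ell})_\ell$. After its summands are rounded to multiples of $n^{-2}$, dynamic programming gives its tail probabilities and conditional samples. The union estimator of Karp and Luby (1983) then estimates the tail of the rounded scan with relative variance at most $n$.

## 3 Limits to further extension

The first obstruction is elementary and applies to every two-sample rank statistic.

**Theorem 3.1** (Dimension ceiling). Suppose that Assumption 2.1 holds. Let $D_j(k)$ be any real function of $n$, $k$ and the labels of coordinate $j$ at split $k$, the same function for all $j$. Let $m_n^*$ be the largest possible value of $\mathcal M_1$. If $\liminf p/\binom n{\lfloor n/2\rfloor}=\lambda\in(0,\infty]$, then
$$\liminf\mathbb P(S_{\max}=m_n^*)\ge1-e^{-\lambda}.$$
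Hence no centering and scaling gives a continuous limit law. If $\lambda=\infty$, in particular if $p\ge2^n$, then $S_{\max}=m_n^*$ with probability tending to one.

The second obstruction concerns the analytic test of ZF, which rejects when $S_{\max}>\mathfrak b_{n,p}+\mathfrak a_{n,p}g_{1-\alpha}$ for a Gumbel quantile $g_{1-\alpha}$. When $b_\eta<1/4$ and $L/N\to\infty$, their constants come from the boundary branch in their Appendix C.1. The logarithmic correction in that branch is $O(L/N+\log N)$, so
$$\sqrt{2N}\,(\mathfrak b_{n,p}+\mathfrak a_{n,p}g_{1-\alpha})=L/b_\eta+O(N+L/N).\tag{3.1}$$
We use only this property.

**Theorem 3.2** (Failure of the analytic center). For every sufficiently small $\eta$, we have $b_\eta<1/4$, and there are $c_0,\kappa_0>0$ such that
$$Y(c)\ge c/b_\eta+\kappa_0c^2\qquad(0<c\le c_0).\tag{3.2}$$
For such $\eta$, under Assumption 2.1 and at any fixed nominal level:

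(a) if $n/\log n\ll\log p\le c_0n$, the analytic test rejects with probability tending to one;

(b) if $\log p\ge n/3$, its critical value exceeds every possible value of $S_{\max}$ for large $n$.

For example, take $\log p\sim n/\sqrt{\log n}$ and small $\eta$. The Gumbel law holds with the scale of ZF, yet their center gives asymptotic size one. The reason is that surplus labels at one end of the ranks must be missing elsewhere. The half-line problem (2.2) ignores this deficit, and for small $\eta$ the deficit adds more to $b_\eta J$ than to $I$.

## 4 Conclusion

Under Assumption 2.1, the critical exponent for a Gumbel limit of MAX is $\log2$, although the analytic center can fail in subexponential dimension. We do not know whether the countable exceptional set in Theorem 2.3 is empty. We have not treated the window in which $(\log p)/n\to\log2$ and $p=o(2^n/\sqrt n)$. The largest dimension for which the analytic center is valid also remains open.

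## Appendix A. The variational problem

### A.1 Elementary bounds

Pinsker's inequality, Cauchy–Schwarz, and the identity $\int\{A'-v'A/(2v)\}^2=\|A'\|^2-\|z\|^2/4$ give, respectively,
$$\|f-t\|^2\le I(f)/2,\qquad vz^2\le\|f-t\|^2,\qquad\|z\|\le2\|f-t\|.\tag{A.1}$$
Also $|z|\le1$ and $|z'|\le2/v$.

The ratio $h_t(x)/(x-t)^2$ lies in $[2,C]$ and is Hölder of order $2/3$ in $(t,x)$. Since $r-t=(1-u)z$ and $\tilde r-t=-uz$, the same is true of $\Gamma/z^2$ as a function of $(t,u,z)$. In particular, $\Gamma\asymp z^2$ and $\Gamma$ is Hölder of order $2/3$. If $|t_1-t_2|+|u_1-u_2|\le\epsilon^2\le1$, then considering separately $|z_1-z_2|\le\epsilon^2$ and its complement gives
$$|\Gamma_1-\Gamma_2|\le C\{\epsilon z_1^2+\epsilon^{-3}(z_1-z_2)^2\}.\tag{A.2}$$
For two sequences of profiles, it follows that
$$\|z_1\|^2=O(c_n),\quad\|z_1-z_2\|^2=o(c_n),\quad t_1-t_2\to0\quad\Longrightarrow\quad J(f_1)-J(f_2)=o(c_n).\tag{A.3}$$

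Let $S_f(s)$ be the set of $u$ at which the four masses $ur$, $u(1-r)$, $(1-u)\tilde r$ and $(1-u)(1-\tilde r)$ all exceed $s$. It is an open interval, because the first two masses are nondecreasing and the last two are nonincreasing.

The function $\Gamma$ is convex in $A$, with $\partial_A\Gamma=a/v$. Let $K\subset S_f(0)$ be a compact interval, and let $g'=-a/v$ on $K$. If a profile $f^*$ has mean $t$ and equals $f$ off $K$, integration by parts gives
$$J(f^*)\ge J(f)+\int_Kg\,(f^*-f).\tag{A.4}$$

### A.2 Proof of Proposition 2.2

*Step 1: existence and continuity.* The set of profiles is weakly compact in $L^2$. The functional $J$ is weakly continuous by bounded convergence, and $I(f)=h(t)-\int h(f)$ is weakly lower semicontinuous. Maximizers therefore exist. Replacing $f$ by $t+(c/c')(f-t)$ shows that
$$0\le Y(c')-Y(c)\le C(1-c/c')^{2/3}\qquad(0<c<c').\tag{A.5}$$

*Step 2: the slope at zero.* Fix $\varepsilon>0$. By the definition of $b_\eta$, Jensen's inequality and Fatou's lemma, there are $t$ and a step function $F$ on a finite interval $[0,s_0]$ with
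$$\int_0^{s_0}h_t(HF)>(b_\eta^{-1}-\varepsilon)\int_0^{s_0}h_t(F).$$
Let $f_\lambda(u)=F(u/\lambda)$ for $u\le\lambda s_0$. On the rest of $[0,1]$, let $f_\lambda$ be the constant $t+O(\lambda)$ that makes its mean $t$. Then
$$I(f_\lambda)=\lambda\int_0^{s_0}h_t(F)+O(\lambda^2),\qquad J(f_\lambda)\ge\lambda\int_0^{s_0}h_t(HF).\tag{A.6}$$
Hence $\liminf Y(c)/c\ge1/b_\eta$.

Conversely, let $I(f)\le c\to0$. On $[c^{1/2},1-c^{1/2}]$, average $f$ over intervals of length of order $c^{3/4}$. This does not increase $I$. By Poincaré's inequality, the change in $z$ has squared norm $O(c^{3/2})$, so $J$ changes by $o(c)$. By (A.1), both $f-t$ and $z$ are now uniformly $o(1)$ on that range.

The interval $[c^{1/2},c^{1/4}]$ contains of order $\log(1/c)$ disjoint intervals $[\alpha,4\alpha]$. For one of them, the integral of $(f-t)^2+z^2$ over the interval and its mirror image is $o(c)$. Multiply $A$ by a cutoff that equals one off these two intervals, vanishes at $2\alpha$ and $1-2\alpha$, and has slope at most $1/\alpha$ in absolute value. The result is a profile, and $I$ and $J$ change by $o(c)$.

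Now $A$ is a sum of three pieces with disjoint supports, over which $I$ and $J$ are additive. On the left piece $\Gamma\le(1+C\alpha)h_t(r)$, so (2.2) gives $b_\eta J\le\{1+o(1)\}I$. The right piece is symmetric. On the middle piece, $f$, $r$ and $\tilde r$ are all $t+o(1)$. The quadratic expansion of $h_t$ and (A.1) give $J\le\{4+o(1)\}I$ there. Since $b_\eta\le1/4$, we obtain $\limsup Y(c)/c\le1/b_\eta$.

*Step 3: the largest gap.* Let $J^*(t)=J(\mathbf 1_{[0,t]})$. The identity
$$v\Gamma=h(u)-t\,h(ur/t)-(1-t)\,h\{u(1-r)/(1-t)\}$$
gives
$$J^*(t)=\frac{\pi^2}3-\int_0^1\frac{h(x)}x\left\{\frac t{1-tx}+\frac{1-t}{1-(1-t)x}\right\}dx.$$
This function is strictly concave and symmetric about $1/2$. The integrals $\int_0^1h(x)/x\,dx=\pi^2/6$ and $\int_0^1h(x)/(2-x)\,dx=\pi^2/12-\log^22$ give $J^*(1/2)=\pi^2/12+\log^22$.

We claim that $J(f)\le J^*(t)$ for every profile of mean $t$. If $A\ge0$, this follows from $A\le\min\{(1-t)u,t(1-u)\}$ and the monotonicity of $\Gamma$ in $A$. The case $A\le0$ follows by reflection. In general, write
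$$\Gamma=\Big(\frac1u+\frac1{1-u}\Big)\Big\{u\,h_t\Big(t+\frac Au\Big)+(1-u)\,h_t\Big(t-\frac A{1-u}\Big)\Big\}.$$
On a component $(\alpha,\beta)$ of $\{A\ne0\}$, replacing $u$ and $1-u$ by $u-\alpha$ and $\beta-u$ increases both factors. The result is $\Gamma$ for the restriction of $f$ to $(\alpha,\beta)$, rescaled to $[0,1]$. The component thus contributes at most $(\beta-\alpha)J^*(t)$, which proves the claim. Since $I(\mathbf 1_{[0,1/2]})=\log2$, part (a) follows.

*Step 4: the Euler–Lagrange equation.* Let $f$ be a maximizer at $c\in(0,\log2)$. We first show that $h(t)>c$. Otherwise, by symmetry we may assume $t<1/2$. Put $t'=t+\kappa w$, and change $\mathbf 1_{[0,t']}$ to $1/2$ on $[t'-w,t'+w]$. For small fixed $\kappa>0$, the new profile has $I=h(t')-2w\log2\le c$. For small $w$ it also has $J\ge J^*(t')-Cw^{5/3}>J^*(t)$, a contradiction.

Therefore $\{0<f<1\}$ has positive measure. It lies in $U=S_f(0)$ up to a null set. Moreover $A\not\equiv0$ on $U$, since otherwise $U=(0,1)$ and $J(f)=0$. Take a compact interval $K\subset U$ on which $A\not\equiv0$ and which meets $\{0<f<1\}$ in positive measure. Normalize $g$ in (A.4) by $\int_Kg=0$.

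The profile is not constant on $K$. If it were, $f+sg\mathbf 1_K$ would raise $J$ by order $s$ and $I$ by $O(s^2)$, contradicting (A.5). By (A.4), $f$ maximizes $\int_Kgf^*$ among its modifications on $K$ with mean $t$ and $I(f^*)\le c$. Averaging over $K$ gives a strictly feasible point of this convex program. Hence there are $\lambda\ge0$ and $\mu$ such that $\lambda\{c-I(f)\}=0$ and $f(u)$ maximizes $\{g(u)-\mu\}y-\lambda h_t(y)$ over $y\in[0,1]$, for almost every $u\in K$.

Suppose that $\lambda=0$, and put $E=\Gamma+(g-\mu)_+-t(g-\mu)\ge\Gamma$. Almost everywhere on $K$,
$$E'=\partial_u\Gamma+(a/v)(f-t)+g'(f-t)=\partial_u\Gamma,$$
where $\partial_u$ is taken at fixed $A$. Since $|\partial_u\Gamma|\le C_KA^2$, we have $|E'|\le C_KE$. At almost every point of $K\cap\{0<f<1\}$ we have $g=\mu$ and $g'=0$, so $E=0$. Gronwall's inequality gives $A\equiv0$ on $K$, a contradiction.

Thus $\lambda>0$, $I(f)=c$, and (2.4) holds on $K$ with $\theta=1/\lambda$. Because $a\not\equiv0$, the value of $\theta$ does not change as $K$ increases to $U$. This proves (b).

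*Step 5: the multipliers.* Suppose that $I(f_j)\le c+o(1)$ and $J(f_j)\ge Y(c)-o(1)$. Every weak limit $f$ is a maximizer, so $I(f_j)\to c=I(f)$. Uniform convexity of $-h$ then upgrades weak convergence to $L^2$ convergence. In particular, the set $\mathcal O$ of maximizers is compact in $L^2$.

If $f_j\to f$ within $\mathcal O$, then $g_j\to g$ uniformly on each $K$ as above. Here $\operatorname{logit}f_j$ is an affine function of $g_j$ with slope $\theta_j$. Along an almost everywhere convergent subsequence, evaluate it at two points where $g$ takes different values. This shows that
$$\theta_j\to\theta,\qquad\operatorname{logit}f_j\to\operatorname{logit}f\ \text{ uniformly on }K.\tag{A.7}$$
Hence $\Theta(c)$ is compact.

For small $|s|$, the profile $f+sg\mathbf 1_K$ has $I=c+s\theta\int_Kg^2+O(s^2)$ and $J\ge Y(c)+s\int_Kg^2$. Therefore
$$Y(c')\ge Y(c)+(c'-c)/\theta-O\{(c'-c)^2\}.$$
This identifies $\theta$ when $Y'(c)$ exists. If $\Theta(c)$ has two points, then $c$ is a strict local minimum of $s\mapsto Y(s)-qs$ for some rational $q$. A function has only countably many strict local minima, which proves (c). ∎

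### A.3 Nearly extremal profiles

Let $0<c_n\to c\in[0,\log2)$. Call a sequence of profiles *nearly extremal* if $I(f_n)\le c_n+o(c_n)$ and $J(f_n)\ge Y(c_n)-o(c_n)$.

**Lemma A.1.** There are $\kappa,C>0$, depending only on $c$ and $\eta$, such that every nearly extremal sequence has $I(f_n)\sim c_n$ and satisfies the following for large $n$.

(a) The integral of $z^2$ over $S_{f_n}(2\kappa c_n)$ is at least $\kappa c_n$.

(b) On $S'=S_{f_n}(\kappa c_n)$ we have $r,\tilde r\in[1/C,1-1/C]$. There are $\theta_n\in\Theta(c)$ and a function $\phi_n$ on $S'$ with
$$\phi_n'=-\theta_na/v,\qquad|\phi_n|\le C,\qquad\int_{S'}(f_n-\operatorname{expit}\phi_n)^2=o(c_n).$$

*Proof.* Let $c>0$. By Step 5, $I(f_n)\to c$, and there are $f_n^o\in\mathcal O$ with $\|f_n-f_n^o\|\to0$. Each $f\in\mathcal O$ satisfies $\int_{S_f(3\kappa c)}z^2>2\kappa c$ for small $\kappa$. This condition is open in $L^2$, so one $\kappa$ works on a neighborhood of $\mathcal O$. This gives (a).

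In (b), the bounds on $r$ and $\tilde r$ follow from the definition of $S'$. By (A.7) and compactness, $\operatorname{logit}f$ is bounded on $S_f(\kappa c/2)$ uniformly over $\mathcal O$. Let $\theta_n$ be the multiplier of $f_n^o$, and let $\phi_n$ agree with $\operatorname{logit}f_n^o$ at one point of $S'$. Their difference tends to zero uniformly on $S'$, which proves (b).

Now let $c=0$. Proposition 2.2(a) gives $I(f_n)\sim c_n$ and $\|z\|^2\asymp c_n$. Let $u_1$ be the supremum of the $u\le1/2$ with $|z(u)|>\eta/2$, or zero if there is none. By (A.1), $u_1\to0$. The bound on $z'$ gives $|z|\ge\eta/4$ on $(u_1,(1+\eta/16)u_1)$, so
$$\int_{u_1}^{1/2}z^2\ge\frac{\eta^3}{256}\,u_1\ge\frac{\eta^3}{256}\int_0^{u_1}z^2.$$
The same argument applies at the other end. Hence the integral of $z^2$ over $\{|z|\le\eta/2\}$ is at least $c_n/C$. On that set all four masses are at least $\eta v/2$. Removing the points with $v\le4\kappa c_n/\eta$ costs $O(\kappa c_n)$, so (a) holds for small $\kappa$.

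If $v\ge4c_n/\eta^2$, then (A.1) puts $r$ and $\tilde r$ within $\eta/2$ of $t$. At any other point of $S'$, say with $u\le1/2$, we have $\min(r,1-r)\ge\kappa c_n/u\ge\kappa\eta^2/8$ and $\tilde r=t+o(1)$. Thus $r$ and $\tilde r$ are bounded as claimed, and $|a|\le C|z|$ on $S'$.

Put $g(u)=-\int_{1/2}^ua/v$ on $S'$. Cauchy–Schwarz gives $|g|\le C\|z\|v^{-1/2}\le C$, and the dual Hardy inequality gives $\int_{S'}g^2\le Cc_n$. The mean of $f_n$ over $S'$ is $t+o(1)$. We can therefore choose a bounded $\mu$ so that, with $\phi_n=b_\eta g+\mu$, the functions $\operatorname{expit}\phi_n$ and $f_n$ have the same integral over $S'$. Let $f^*$ equal $\operatorname{expit}\phi_n$ on $S'$ and $f_n$ elsewhere. Since $h_t''\ge4$,
$$2\|f_n-f^*\|^2\le I(f_n)-I(f^*)+b_\eta\int_{S'}g\,(f^*-f_n).$$
Cauchy–Schwarz first gives $I(f^*)=O(c_n)$. By (A.4), the right side is at most
$$\{I(f_n)-b_\eta J(f_n)\}-\{I(f^*)-b_\eta J(f^*)\},$$
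which is at most $o(c_n)$ by Proposition 2.2(a). ∎

## Appendix B. Logarithmic estimates for one coordinate

Assume (2.5) in Appendices B and C. Write $\widetilde T_k=\sqrt{2N}D_1(k)$ and $M=\max_k\widetilde T_k$. By (Z1),
$$\widetilde T_k=T_k+O(N+T_k/N),\tag{B.1}$$
and $\widetilde T_k$ is an affine function of $T_k$ with slope $1+O(1/N)$.

For any profile define
$$T(f)=\sum_{\ell=1}^{n-1}\frac{\ell(n-\ell)}{(\ell-1/2)(n-\ell+1/2)}\,\Gamma(\ell/n).$$
Then $T_k=T(f_k)$ for the empirical profile $f_k(u)=B_{k,\lceil nu\rceil}$. With $\ell_*=\min(\ell,n-\ell)$, the weights are $1+O(1/\ell_*)$, and $z$ varies by $O(1/\ell_*)$ on $[(\ell-1)/n,\ell/n]$. Thus (A.2) gives
$$|T(f)-nJ(f)|\le C\{\epsilon\,nJ(f)+\epsilon^{-3}+N\}\qquad(n^{-1/2}\le\epsilon\le1).\tag{B.2}$$

**Lemma B.1.** Uniformly in $s\ge0$,
$$\mathbb P\{\max_kT_k\ge nY(s)-Cn^{3/4}\}\ge\exp(-ns-Cn^{3/4}).\tag{B.3}$$
Moreover, $p\,\mathbb P\{M>nY(c_n)-\varepsilon L\}\to\infty$ for every $\varepsilon>0$.

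*Proof.* Suppose that $f$ has mean $k/n$ and is constant on each of $d$ blocks of ranks, with integer block sums. The labels have these block sums with probability at least $(n+1)^{-d}e^{-nI(f)}$, by the entropy bounds for binomial coefficients. Given the sums, $T_k$ has mean at least $T(f)$ by convexity. Since $0\le T_k\le Cn$,
$$\mathbb P\{T_k\ge T(f)-1\}\ge C^{-1}(n+1)^{-d-1}e^{-nI(f)}.\tag{B.4}$$

Any profile can be brought to this form on given blocks. Round its cumulative sums down at the block endpoints, and add one label if needed to bring the total into $\mathcal K_n$. For blocks of length of order $\sqrt n$, this changes $A$ by $O(n^{-1/2})$. By Jensen's inequality and Hölder continuity, $I$ increases and $J$ changes by at most $Cn^{-1/3}$. Apply this to a maximizer at level $s$. Then (B.4), and (B.2) with $\epsilon=n^{-1/4}$, prove (B.3).

If $c>0$, the second assertion follows by taking $s=c_n-n^{-1/5}$. If $c=0$, use the step profile in (A.6) with $I(f_\lambda)=(1-\varepsilon')c_n$ for small $\varepsilon'$. It has a bounded number of steps, each containing at least of order $L$ ranks. Rounding its breakpoints and sums changes $A$ by $O(1/n)$, and changes $I$ and $J$ by $o(c_n)$. Now apply (B.4), (B.2) with $\epsilon=N^{-1/3}$, and $L/N\to\infty$. ∎

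Put $\epsilon_n=(N/L)^{1/2}$. Partition the ranks into $O(N/\epsilon_n)=O(\epsilon_nL)$ consecutive *cells* $\Delta$. Each cell is either a singleton or has length at most $\epsilon_n$ times its distance from $\{0,n\}$. Let $\bar f_k$ be the cellwise average of $f_k$. Let $o_{k\Delta}$ be the largest absolute partial sum of the $B_{ki}-k/n$ within $\Delta$. Let $e_k$ be the step function on $[0,1]$ equal to $o_{k\Delta}/|\Delta|$ on the rescaled cell.

Two splits $k\le k'$ divide the time indices into three classes with proportions $(t_1,t_2,t_3)$. Let $\mathcal H_{kk'}$ be the sum over cells of $|\Delta|$ times the Kullback–Leibler divergence of the class frequencies in $\Delta$ from these proportions. In particular, $\mathcal H_{kk}=nI(\bar f_k)$. Define
$$\mathcal R=\{\mathcal H_{kk'}\le(1+\sqrt{\epsilon_n})L\ \text{ and }\ \|e_k\|^2\le2c_n\ \text{ for all }k\le k'\text{ in }\mathcal K_n\}.$$

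**Lemma B.2.** For large $n$, $\mathbb P(\mathcal R^c)\le1/(n^2p)$. The following hold uniformly on $\mathcal R$.

(a) For all $k\in\mathcal K_n$, $\widetilde T_k=nJ(\bar f_k)+o(L)$.

(b) If $0\le k'-k=o(n)$, then $\|\bar f_{k'}-\bar f_k-(k'-k)/n\|^2=o(c_n)$.

(c) If $w_n=nY(c_n)+o(L)$, then $\{k:\widetilde T_k>w_n\}$ has diameter $o(n)$.

*Proof.* The classes have the law of independent draws conditioned on their totals. The conditioning event has probability at least $(n+1)^{-2}$. For independent draws, Chernoff's bound shows that a binomial divergence multiplied by its sample size exceeds $y$ with probability at most $2e^{-y}$. By the chain rule, each cell therefore contributes a factor of at most $(2/\epsilon_n)^2$ to $\mathbb Ee^{(1-\epsilon_n)\mathcal H_{kk'}}$. Hoeffding's maximal inequality gives $\mathbb E\exp(o_{k\Delta}^2/|\Delta|)\le3$. Markov's inequality and a union bound now yield
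$$\log\mathbb P(\mathcal R^c)\le-L-\sqrt{\epsilon_n}\,L+O\{\epsilon_nL\log(1/\epsilon_n)\}.$$
Since $N=\epsilon_n^2L$, the first claim follows.

The functions $z$ of $f_k$ and $\bar f_k$ differ pointwise by at most $4\epsilon_ne_k$. Thus (a) follows from (A.3), (B.1), and (B.2) with $\epsilon=N^{-1/3}$.

For (b), merging the first and third classes gives $\int h_{t_2}(\bar f_{k'}-\bar f_k)\le2c_n$. It remains to note that $\sup_x(x-s)^2/h_s(x)\to0$ as $s\downarrow0$.

For (c), suppose that two such splits satisfy $k'-k\ge\tau n$ along a subsequence, with $\tau>0$ fixed. By (a), both averaged profiles are nearly extremal. Lemma A.1 then shows that $\mathcal H_{kk}$, $\mathcal H_{k'k'}$ and $\mathcal H_{kk'}$ all equal $L+o(L)$. By the chain rule and Pinsker's inequality, a cell with frequencies $(y_1,y_2,y_3)$ contributes at least
$$2|\Delta|\{(y_2t_3-y_3t_2)^2+(y_1t_2-y_2t_1)^2\}$$
to $2\mathcal H_{kk'}-\mathcal H_{kk}-\mathcal H_{k'k'}$. The $t_i$ are bounded below, and the ratios $y_i/t_i$ have weighted mean one. The display thus dominates a constant multiple of $|\Delta|\sum_i(y_i-t_i)^2/t_i$, which bounds the contribution of the cell to $\mathcal H_{kk'}$. Hence $\mathcal H_{kk'}=o(L)$, a contradiction. ∎

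On $\mathcal R$ we have $M\le nY(c_n)+o(L)$. Together with Lemma B.1, this gives
$$q_n:=\sqrt{2N}\,\mathfrak q_{n,p}=nY(c_n)+o(L).\tag{B.5}$$

## Appendix C. Rank exchanges and the Gumbel limit

Put $\gamma(x)=\min_{\theta\in\Theta(c)}e^{-\theta x}$. For $W\subset\mathcal K_n$, put $M_W=\max_{k\in W}\widetilde T_k$.

**Proposition C.1.** Let $w_n=nY(c_n)+o(L)$ and $\nu_n=o(n)$, and fix $x\ne0$ and $\varepsilon>0$. Uniformly over intervals $W\subset\mathcal K_n$ with at most $\nu_n$ elements,
$$\mathbb P(M_W>w_n+x-\varepsilon)\ge\{\gamma(x)-o(1)\}\,\mathbb P(M_W>w_n,\ \mathcal R).$$

*Proof. Step 1: choosing a location among the ranks.* Let $k=\min W$. For any permutation $\sigma$, let $A$, $z$ and $a$ refer to $f=\bar f_k$, and let $S=S_f(2\kappa c_n)$. Define
$$\Omega(\sigma)=\int_Sz^2,\qquad\omega(\sigma,u)=z(u)^2\mathbf 1_S(u)/\Omega(\sigma),$$
with $\omega=0$ if $\Omega=0$. Then $\int\omega(\sigma,u)\,du\le1$ for every $\sigma$.

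Let $\sigma\in\mathcal E=\{M_W>w_n\}\cap\mathcal R$, and let $\hat k\in W$ attain $M_W$. Put $f^\circ=\bar f_{\hat k}-\bar f_k-(\hat k-k)/n$. By Lemma B.2(a,b), (A.1) and (A.3), the profile $f$ is nearly extremal. Lemma A.1 gives $\Omega(\sigma)\ge\kappa c_n$, and supplies $\theta\in\Theta(c)$ and $\phi$ on $S'=S_f(\kappa c_n)$. Put
$$e=e_k+e_{\hat k},\qquad\varrho=|f^\circ|+|f-\operatorname{expit}\phi|\,\mathbf 1_{S'}.$$
Then $\|e\|^2\le8c_n$ and $\|\varrho\|^2=o(c_n)$. These statements hold along every sequence of choices of $(W,\sigma)$, so they hold uniformly. Choose a deterministic $\delta=\delta_n\to0$ so slowly that $\epsilon_n\le\delta^3$ and $\|\varrho\|^2\le\delta^7c_n$ for all such choices.

Let a star denote the uncentered Hardy–Littlewood maximal function. Call $u\in S$ *good* if
$$e^*(u)\le\delta^{-1/2}|z(u)|,\qquad\varrho^*(u)\le\delta^3|z(u)|,\qquad n\,v(u)z(u)^2\ge\delta^{-5}.\tag{C.1}$$
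By the $L^2$ maximal inequality, the integral of $z^2$ over the other points of $S$ is at most
$$\delta\|e^*\|^2+\delta^{-6}\|\varrho^*\|^2+\frac1{n\delta^5}\int_S\frac{du}v\le C\delta c_n+\frac{CN}{n\delta^5}\le C\delta c_n.$$
The good points therefore have $\omega(\sigma,\cdot)$-mass $1-O(\delta)$.

*Step 2: the exchanges.* Fix $u$ with $\omega(\sigma,u)>0$, and write $v_0=v(u)$, $z_0=z(u)$ and $a_0=a(u)$. Let $\langle y\rangle$ be the first cell endpoint that is at least $ny$. Define two blocks of ranks and an interval by
$$P=(\langle u\rangle,\langle u+\delta^2v_0\rangle],\qquad Q=(\langle u+\delta v_0\rangle,\langle u+\delta v_0+\delta^2v_0\rangle],\qquad V=[u,u+2\delta v_0].$$
Since $nv_0\ge\kappa L$, the cells meeting $nV$ have length $O(\delta^3nv_0)$. Thus $|P|\sim|Q|\sim\delta^2nv_0$, and both blocks lie in $nV$. Put
$$m=\Big\lceil\frac{|x|}{\delta|a_0|}\Big\rceil,\qquad s=\operatorname{sign}(xa_0).$$

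If $s=1$, a *move at $u$* selects $m$ ranks of $P$ with label zero and $m$ ranks of $Q$ with label one, the labels being those at split $k$. It pairs the selected ranks and exchanges the time indices in each pair. If $s=-1$, the roles of the labels are reversed.

A move leaves $A$ unchanged at $u$ and off $V$. It therefore preserves $z_0$, $m$, $s$ and the event $u\in S$.

*Step 3: local constancy.* From now on, let $\sigma\in\mathcal E$ and let $u$ be good. By Lemma A.1(b), $|a_0|\asymp|z_0|\le1$, so
$$sm\delta a_0=x+o(1).\tag{C.2}$$
The two masses to the right of $u$ are at least $(1-u)/C$, and they decrease by at most $2\delta v_0$ across $V$. Hence $V\subset S'$.

Consider the functions $A$ of the three profiles $\bar f_k$, $\bar f_{\hat k}$ and $f_{\hat k}$. By (C.1):

- each has oscillation at most $C\delta v_0e^*(u)\le C\sqrt\delta\,v_0|z_0|$ over the cells meeting $nV$;
- the first two differ at $u$ by at most $2v_0\varrho^*(u)\le2\delta^3v_0|z_0|$;
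- a move changes each by at most $m/n\le C\delta^4v_0|z_0|$.

The last two functions agree at cell endpoints. So all three equal $v_0z_0\{1+o(1)\}$ throughout $V$, before and after a move. The associated $r$ and $\tilde r$ stay within $o(1)$ of $r(u)$ and $\tilde r(u)$, and $a/z$ is a continuous positive function of $(r,\tilde r)$. Hence, for all three profiles and all values of $A$ between those before and after a move,
$$z=z_0\{1+o(1)\},\qquad a=a_0\{1+o(1)\}\qquad\text{on }V.\tag{C.3}$$
If $\sigma'$ results from a move, then (C.3) and (A.1) give $0<\Omega(\sigma')\le\Omega(\sigma)+C\delta v_0z_0^2\le\Omega(\sigma)+C\delta c_n$. Therefore
$$\omega(\sigma',u)\ge(1-C\delta)\,\omega(\sigma,u).\tag{C.4}$$

*Step 4: counting the moves.* Let $y_P$ and $y_Q$ be the frequencies of the label one in $P$ and $Q$. Both blocks are unions of cells, and the average of $\varrho$ over either is at most $C\varrho^*(u)/\delta\le C\delta^2|z_0|$. Hence $y_P=\operatorname{expit}\phi(u_P)+O(\delta^2|z_0|)$ at some point $u_P$ of the rescaled block, and likewise for $Q$. Both frequencies are bounded away from zero and one. By (C.3),
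$$\operatorname{logit}y_P-\operatorname{logit}y_Q=\theta\int_{u_P}^{u_Q}\frac av+O(\delta^2|z_0|)=\theta\delta a_0\{1+o(1)\}.\tag{C.5}$$

Write $P_i$ and $Q_i$ for the numbers of labels $i$ in the two blocks. If $s=1$, the number of moves at $u$ out of $\sigma$, and the number into any resulting $\sigma'$, are
$$d^+=\binom{P_0}m\binom{Q_1}m\,m!,\qquad d^-=\binom{P_1+m}m\binom{Q_0+m}m\,m!.$$
The second formula uses the invariance of $m$ and $s$. If $s=-1$, the labels are interchanged. By (C.1), $m^2/|P|\le C/(\delta^4nv_0z_0^2)\le C\delta$. In both cases, (C.2) and (C.5) give
$$\frac{d^+}{d^-}=\exp\{-sm(\operatorname{logit}y_P-\operatorname{logit}y_Q)+O(\delta)\}=e^{-\theta x}+o(1).\tag{C.6}$$

*Step 5: the effect on the scan.* The fraction of ranks in $P$ or $Q$ whose time index lies in $(k,\hat k]$ is at most $\nu_n/n+C\delta^2=o(1)$. By Markov's inequality, all but a fraction $o(1)$ of the moves select only $o(m)$ such ranks. Call these moves *effective*.

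An effective move changes $C_{\hat k\ell}$ by $sm\{1+o(1)\}$ at each of the $\delta nv_0\{1+o(1)\}$ ranks between $P$ and $Q$. It changes this count by at most $m$ at the $O(\delta^2nv_0)$ ranks of $P\cup Q$, and not at all elsewhere. By (C.3), the derivative of the $\ell$th summand of (2.1) with respect to the count is $\{1+o(1)\}a_0/(nv_0)$. Therefore $\widetilde T_{\hat k}$ changes by $sm\delta a_0\{1+o(1)\}=x+o(1)$. For large $n$, the result belongs to $\mathcal F=\{M_W>w_n+x-\varepsilon\}$.

*Step 6: double counting.* For each fixed $u$, (C.4) and (C.6) give
$$\sum_{\sigma'\in\mathcal F}\omega(\sigma',u)\ \ge\sum_{\substack{\sigma\in\mathcal E\\u\text{ good}}}\ \sum_{\substack{\text{effective moves}\\\sigma\to\sigma'}}\frac{\omega(\sigma',u)}{d^-}\ \ge\ \{\gamma(x)-o(1)\}\sum_{\substack{\sigma\in\mathcal E\\u\text{ good}}}\omega(\sigma,u).$$
Integrating over $u$ and using Step 1 yields $|\mathcal F|\ge\{\gamma(x)-o(1)\}|\mathcal E|$. ∎

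*Proof of Theorem 2.3.* The assertion about $\mathfrak q_{n,p}$ is (B.5). Let $w_n$, $x$ and $\varepsilon$ be as in Proposition C.1, and put $w_n'=w_n+x-\varepsilon$. Choose integers $\nu_n\to\infty$ that are $o(n)$ and of larger order than the diameter bound in Lemma B.2(c) at level $w_n'$.

Consider the at most $2n$ nonempty windows $\mathcal K_n\cap[j,j+\nu_n)$, $j\in\mathbb Z$. If $M>w_n$, at least $\nu_n$ of them have $M_W>w_n$. On $\mathcal R$, at most $\{1+o(1)\}\nu_n$ of them have $M_W>w_n'$. Summing Proposition C.1 over the windows and using $\mathbb P(\mathcal R^c)\le1/(n^2p)$ gives
$$p\,\mathbb P(M>w_n+x-\varepsilon)\ge\{\gamma(x)-o(1)\}\,p\,\mathbb P(M>w_n)-o(1).\tag{C.7}$$
This is trivial for $x=0$.

Let $\Lambda_n(y)=p\,\mathbb P(M>q_n+y)$. By the definition of the quantile, $\Lambda_n(0)\le1<\Lambda_n(-\varepsilon)$. Apply (C.7) first with $(w_n,x)=(q_n-\varepsilon,\,y+2\varepsilon)$ and then with $(w_n,x)=(q_n+y,\,\varepsilon-y)$. Letting $\varepsilon\downarrow0$ gives
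$$\min_{\theta\in\Theta(c)}e^{-\theta y}\le\liminf\Lambda_n(y)\le\limsup\Lambda_n(y)\le\max_{\theta\in\Theta(c)}e^{-\theta y}.$$
Now apply (Z2) along subsequences on which $\Lambda_n(y)$ converges. ∎

## Appendix D. The joint limit and the dimension ceiling

*Proof of Theorem 2.4.* As in Feng et al. (2024) and ZF, we condition on finitely many extreme coordinates. Let $E_j=\{\theta\sqrt{2N}(\mathcal M_j-\mathfrak q_{n,p})>x\}$, so that $p\,\mathbb P(E_1)\to e^{-x}$.

Fix a separated $m$-tuple $\mathcal J$. Its correlation matrix differs from the identity by $O(\delta_p)$. Let $\mathbf G_i\in\mathbb R^m$ be its whitened latent values in row $i$. Regression writes each latent entry as $\mathbf c_j^\top\mathbf G_i+Z_{ij}$, with the array $Z$ independent of $\mathbf G$. The sum of $|\mathbf c_j|$ over the columns outside $\bigcup_{l\in\mathcal J}\mathcal B_l$ is at most $C_m\delta_p$. In those columns, $\operatorname{Var}Z_{ij}\ge1/2$ for large $n$.

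Replace $\mathbf G$ by an independent copy $\mathbf G'$, and call the resulting sum scan $S'$. It has the law of $S_{\rm sum}$ and is independent of $\mathbf G$. Outside an event of probability $o(p^{-m})$, all $|\mathbf G_i|$ and $|\mathbf G_i'|$ are at most $n$. In that case, the ranks of an outside column can change only if $|Z_{ij}-Z_{i'j}|\le2n|\mathbf c_j|$ for some $i\ne i'$. This has probability at most $Cn^3|\mathbf c_j|$. Since $|D_j(k)|\le Cn$ and $p$ is superpolynomial,
$$\mathbb E\big(|S_{\rm sum}-S'|\ \big|\ \mathbf G,\mathbf G'\big)\le C_m\,np^{-1/2}(D_p+n^3)\to0$$
on that event. By (Z3), uniformly in $\mathcal J$,
$$\mathbb P\Big(S_{\rm sum}\le y,\ \bigcap_{j\in\mathcal J}E_j\Big)=\{F_\eta(y)+o(1)\}\,\mathbb P\Big(\bigcap_{j\in\mathcal J}E_j\Big)+o(p^{-m}).$$
Summing by (Z2) and applying the Bonferroni inequalities gives
$$\mathbb P(S_{\rm sum}\le y,\ G_{n,p}\le x)\to F_\eta(y)\exp(-e^{-x}).$$
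The two $p$-values thus converge to independent uniform variables. A convex combination of their Cauchy transforms is standard Cauchy in the limit. ∎

*Proof of Theorem 3.1.* Some label vector at some split $k$ attains $m_n^*$. It has probability $1/\binom nk\ge1/\binom n{\lfloor n/2\rfloor}$. Apply (2.3) to the events $\{\mathcal M_j=m_n^*\}$. ∎

## Appendix E. Profiles that exceed the Hardy bound

*Proof of Theorem 3.2.* Put $t=\eta$, $b=b_\eta$ and $\tau=t(1-t)$. In (2.2), take $F=1$ on $(0,1]$ and $F=t$ afterwards. The right side is $\log(1/t)$. The integral on the left is at least
$$\int_1^{1/t}s^{-1}\{\log(1/(st))-1\}\,ds=\tfrac12\log^2(1/t)-\log(1/t).$$
Hence $b\to0$ as $\eta\to0$.

We use the extremal function of ZF (Propositions C.14 and C.15, with the asymptotics in their proofs). When $b<1/4$, there is a smooth $F$ on $(0,\infty)$ such that $R=HF$ decreases from $1$ to $t$, $t<F<R<1$, and
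$$\int_0^\infty h_t(F)=b\int_0^\infty h_t(R)\in(0,\infty),\qquad s\frac d{ds}h_t'(F)=-b\,h_t'(R).\tag{E.1}$$
Put $\xi=R-t$, $\zeta=F-t$ and $\beta=(1-\sqrt{1-4b})/2$. As $s\to\infty$, $\xi\asymp s^{\beta-1}$ and $\zeta/\xi\to\beta$. Dilate so that $\xi(1)=t$, and let $X(s)=s\xi(s)$, so that $X'=\zeta$. We may assume $\beta<1/3$.

*Step 1: transfer to the unit interval.* For small $\lambda>0$, define $s_\lambda\asymp\lambda^{-1/\beta}$ by $\lambda X(s_\lambda)=t/2$. Put $X_\lambda(s)=X(\min(s,s_\lambda))$, $\xi_\lambda=X_\lambda/s$ and $\zeta_\lambda=X_\lambda'$. This truncation changes the two integrals in (E.1) by $O(s_\lambda^{2\beta-1})=o(\lambda)$.

We apply the change of variables that maps Brownian motion to the Brownian bridge:
$$u=\frac{\lambda s}{1+\lambda s},\qquad A(u)=\frac{\lambda X_\lambda(s)}{1+\lambda s}.$$
Then $f-t=\zeta_\lambda-\lambda s(\xi_\lambda-\zeta_\lambda)\in[-t/2,1-t]$, so $f$ is a profile. Also $r=t+\xi_\lambda$ and $\tilde r=t-\lambda X_\lambda$. Therefore
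$$\frac{I(f)}\lambda=\int_0^\infty\frac{h_t\{t+\zeta_\lambda-\lambda s(\xi_\lambda-\zeta_\lambda)\}}{(1+\lambda s)^2}\,ds,\qquad\frac{J(f)}\lambda=\int_0^\infty\left\{\frac{h_t(t+\xi_\lambda)}{1+\lambda s}+\frac{h_t(t-\lambda s\xi_\lambda)}{\lambda s(1+\lambda s)}\right\}ds.$$

Write $h_t(t+y)=y^2/(2\tau)+\psi(y)$. The quadratic parts of these two integrals are exactly $\int\zeta_\lambda^2/(2\tau)$ and $\int\xi_\lambda^2/(2\tau)$. For the first, this follows from
$$\Big(\zeta_\lambda-\frac{\lambda X_\lambda}{1+\lambda s}\Big)^2=\zeta_\lambda^2-\Big(\frac{\lambda X_\lambda^2}{1+\lambda s}\Big)'.$$
In the remaining parts, subtract $\psi(\zeta_\lambda)$ and $\psi(\xi_\lambda)$ from the respective integrands, and divide by $\lambda$. For $s\ge1$, the quotients are bounded by $C_ts\xi^3$, which is integrable because $\beta<1/3$. For $s\le1$ they are bounded, since $h_t'(F)(R-F)\le h_t(R)$. Dominated convergence and (E.1) give
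$$\frac{bJ(f)-I(f)}{\lambda^2}\to\mathcal I:=\int_0^\infty s\{2\psi(\zeta)+\psi'(\zeta)(\xi-\zeta)-b\psi(\xi)\}\,ds.\tag{E.2}$$
We show that $\mathcal I>0$ for small $t$. The constants in Steps 2 and 3 are absolute.

*Step 2: the range $s\ge1$.* Here $\xi\le t$. By (E.1) and $s\xi'=\zeta-\xi$,
$$\frac{d\zeta}{d\xi}=\frac{bF(1-F)h_t'(R)}{\xi-\zeta}\le\frac{2b\xi}{\xi-\zeta}.$$
This is at most $4b$ as long as $\zeta\le\xi/2$, which holds for large $s$. By continuity, $\zeta\le4b\xi$ on all of $[1,\infty)$, and hence $\xi\le ts^{4b-1}$. On $[0,t]$ we have $|\psi(y)|\le Cy^3/t^2$ and $|\psi'(y)|\le Cy^2/t^2$. This range therefore contributes $O(bt)$ to $\mathcal I$.

*Step 3: the range $s\le1$.* Write $s=e^{-w}$. Since $X\le t$, we have $R\le2te^w$. We claim that
$$X\ge(1-Cb)\,t\qquad\text{for }0\le w\le3/(2b).\tag{E.3}$$
Consider the largest initial part of this range on which $\zeta\le\xi/2$. There $dR/dw=\xi-\zeta\ge R/4$, so
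$$\int-\log(1-R)\,dw\le4\int_0^1\frac{-\log(1-y)}y\,dy<7.$$
Also $h_t'(R)\le w+1-\log(1-R)$, and $h_t'(F)\le6b$ at $w=0$. For $b\le1/20$, (E.1) now gives
$$h_t'(F)\le b(w^2/2+w+13)\le4w/5+1.$$
Since $\zeta\le t(e^{h_t'(F)}-1)$, it follows that $s\zeta\le Cbt(1+w^2)e^{-w/5}$. Integrating $dX/dw=-s\zeta$ gives $X\ge(1-Cb)t$. Then $\zeta/\xi=s\zeta/X\le Cb<1/2$, so the initial part is the whole range. This proves (E.3).

The expression in braces in (E.2) equals
$$2h_t(F)+h_t'(F)(R-F)-b\,h_t(R)-\frac{\zeta\xi}\tau+\frac{b\xi^2}{2\tau}.$$
The first two terms are nonnegative. The third contributes $O(bt)$, because $h_t(R)\le R\log(R/t)\le(2t/s)\log(2/s)$. For the last two terms,
$$\int_0^1s\zeta\xi\,ds=\frac{t^2}2,\qquad\int_0^1s\xi^2\,ds=\int_0^\infty X^2\,dw\ge(1-Cb)\frac{3t^2}{2b}.$$
Combining this with Step 2 gives $\mathcal I\ge t(1/4-Cb)$, which is positive for small $\eta$. Finally, $I(f)$ is continuous in $\lambda$ and of exact order $\lambda$. Thus (E.2) proves (3.2).

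*Step 4: the analytic test.* In case (a), apply (B.3) with $s=c_n-n^{-1/5}$. The probability of the event in (B.3), multiplied by $p$, tends to infinity. By (2.3), (B.1) and (3.2), with probability tending to one,
$$\sqrt{2N}\,S_{\max}\ge L/b_\eta+\kappa_0L^2/n-C(L/N+n^{4/5}).$$
When $L\gg n/N$, the term $L^2/n$ dominates both these errors and those in (3.1). The test therefore rejects.

In case (b), Proposition 2.2(a), (B.1) and (B.2) give $\sqrt{2N}\,S_{\max}\le\{\pi^2/12+\log^22+o(1)\}n<1.31n$ for every rank configuration. The quantity in (3.1) is at least $\{4/3-o(1)\}n$. ∎
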